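\documentclass[10pt,twocolumn,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par{\em Proof. }}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rt}{\rho_{\rm true}}
\newcommand{\rc}{\rho_{\rm cone}}

\title{Converse Theorems for LMI Stability Certificates of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With neural networks now routinely placed inside feedback loops, many linear matrix inequality (LMI) tests have been developed to certify their stability from quadratic constraints on the ReLU. These tests improve when the dynamics are lifted over a longer horizon or when more neurons are included in the Lyapunov function. However, it has remained unclear whether they eventually certify every exponentially stable network. This converse problem is settled here for bias-free networks in discrete time, by coupling the given network to a second, synthesized one through cross terms. If each constraint involves at most two neurons, the answer is no. Such tests succeed exactly when the network remains uniformly exponentially stable after the ReLU is replaced by the projection onto an arbitrary self-dual cone. A five-neuron network is given that is stable for gains below $1/2$ but certifiable only for gains below $1/\sqrt5$. If one explicit three-neuron constraint is added and auxiliary neurons are allowed, the answer is yes, and every strict quadratic inequality satisfied by the network has an LMI certificate. Finally, every stable network can be re-synthesized, without changing the map it computes, so that the two-neuron tests certify it.
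\end{abstract}

\section{Introduction}

As neural networks take on more control and modelling tasks, the demand for guarantees on their behaviour has grown. A common way to meet this demand is to replace the activation functions by quadratic inequalities that they are known to satisfy, and to combine these inequalities in a linear matrix inequality (LMI). This approach has been used to bound the outputs of feed-forward networks \cite{raghunathan,fazlyab} and to certify the stability of recurrent networks and of neural controllers \cite{ebihara,aydinoglu}. Its drawback is that an infeasible LMI is uninformative. The network may be unstable, a larger LMI may be needed, or no LMI of this type may exist.

The two usual responses to an infeasible LMI are i) to enlarge the set of multipliers, most notably by using the signs of the ReLU and of its complement \cite{drummond,ebihara,richardson,dnn}, and ii) to enlarge the Lyapunov function, either by making it quadratic in the outputs of neurons \cite{groff,aydinoglu} or by lifting the dynamics over several time steps \cite{noori1}. Both reduce the conservatism. Exact descriptions are also known, but they rely on copositivity conditions involving all of the neurons at once \cite{brown,noori2}. Tightness results for the semi-definite relaxations themselves concern special, mostly single-layer, configurations \cite{zhang,azuma}.

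This leaves a converse problem. \emph{Is every exponentially stable ReLU network certified by such an LMI, once the horizon and the Lyapunov function are large enough?} Related questions have been answered for sum-of-squares Lyapunov functions \cite{ahmadi} and for polyhedral relaxations of static networks. In the latter case, single-neuron relaxations cannot be made exact by changing the network \cite{baader}, whereas added neurons do give exactness if convex hulls of whole layers can be computed \cite{mao}. No answer appears to have been given for quadratic constraints.

\subsubsection*{Contribution}
The starting point of this work is the reduced-order synthesis method of Drummond, Turner and Duncan \cite{drummond}. There, a second, possibly implicit, network is synthesized next to a given one, and the two are tied together in one LMI by cross terms between their neurons. In \cite{drummond}, the second network approximates the first. Here it is synthesized to \emph{certify} the first, and the following results are obtained.
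\begin{enumerate}
\item The inequalities that two-neuron constraints can prove are characterised exactly (Theorem \ref{thm:two}). No auxiliary network, of any size, enlarges this set.
\item One three-neuron cross term, with a $2\times2$ multiplier, reverses this conclusion. Every strict quadratic inequality is then certified with a suitable auxiliary network (Theorem \ref{thm:three}).
\item The best certifiable decay rate is determined in both cases (Theorem \ref{thm:rate}). The converse problem has a negative answer with two neurons per constraint (Propositions \ref{prop:five} and \ref{prop:zero}) and a positive answer with three.
\item The failure with two neurons can always be repaired by synthesizing a different network for the same map (Theorem \ref{thm:synth}).
\end{enumerate}
These are existence results, and the networks constructed may be very large.

Several ingredients are classical. Self-dual cones are handled using \cite{moreau,barker}, and their link with doubly non-negative matrices is studied in \cite{gouveia}. Simplicial partitions are used as in copositive optimisation \cite{bundfuss}, and the auxiliary neurons play the role of Tseitin's extension variables \cite{tseitin}. The closest result in spirit to Theorem \ref{thm:two} is that of Kharitenko and Scherer \cite{kharitenko}, who showed that the Zames--Falb test becomes exact when vector-valued nonlinearities are admitted.

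\subsection{Notation}
The ReLU is $\phi(s)=\max\{s,0\}$ and acts element-wise. Positive (semi-)definiteness of a matrix or quadratic form is written $\succ0$ ($\succeq0$). The symbol $H$ denotes a Euclidean space of any finite dimension. Real matrices act on tuples $\mu\in H^d$ by taking linear combinations of their entries, and $\|\mu\|^2=\sum_i\|\mu_i\|^2$. A quadratic form $q$ with matrix $Q$ is evaluated on such a tuple by
\begin{equation}\label{eval}
q(\mu)=\textstyle\sum_{i,j}Q_{ij}\ip{\mu_i}{\mu_j},
\end{equation}
so that $Q\succeq cI$ implies $q(\mu)\geq c\|\mu\|^2$. A map on $\R^n$ is \emph{conewise linear} if it is continuous and is linear on each of finitely many polyhedral cones covering $\R^n$.

\subsection{Neural networks}
Networks with input $x\in\R^n$ and neurons $z\in\R^N$ are written in the implicit form
\begin{equation}\label{net}
z=\phi(v),\qquad v=Wz+W_0x .
\end{equation}
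Every network is assumed to satisfy the well-posedness condition \cite{revay}
\begin{equation}\label{wp}
D(I-W)+(I-W)^TD\succ0
\end{equation}
for some diagonal $D\succ0$. A cascade of two such networks again satisfies \eqref{wp}, as is seen by multiplying the second $D$ by a small constant and taking a Schur complement. All feed-forward networks are therefore included, as are the implicit networks generated in \cite{drummond}.

The inputs and neurons are collected in $\mu=(x,z)$, and $\mu(x)=(x,z(x))$ denotes the solution of \eqref{net}, which is conewise linear. A \emph{signal} is a linear form in $\mu$, with the entries of $\mu$ treated as independent variables. By the max-min representation \cite{ovchinnikov}, every conewise linear function is computed by a signal of some feed-forward network.

An \emph{extension} of \eqref{net} is obtained by appending \emph{auxiliary neurons}
\begin{equation}\label{aux}
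\hat z=\phi(\Psi\hat z+\Psi_0\mu),
\end{equation}
where $\Psi$ satisfies \eqref{wp} in place of $W$. These neurons can read every signal of \eqref{net} but do not alter any.

\section{Problem statement}
Consider the system
\begin{equation}\label{sys}
x(t+1)=F(x(t)),\qquad F(x)=Ax+Bz(x),
\end{equation}
with $z(x)$ defined by \eqref{net}. This covers bias-free recurrent networks, linear plants with bias-free ReLU controllers and, more generally, all conewise linear systems. The decay rate of \eqref{sys} is
\begin{equation}\label{rate}
\rt=\lim_{\ell\to\infty}\Big(\max_{\|x\|=1}\|F^\ell(x)\|\Big)^{1/\ell}.
\end{equation}
The limit exists by submultiplicativity, and \eqref{sys} is globally exponentially stable if and only if $\rt<1$.

The Lyapunov functions considered are
\begin{equation}\label{lyap}
V(x)=\begin{bmatrix}x\\ \zeta(x)\end{bmatrix}^TP\begin{bmatrix}x\\ \zeta(x)\end{bmatrix},
\end{equation}
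where $\zeta(x)$ is the vector of neurons of an arbitrary network, termed the \emph{feature network}. The choice $\zeta=z$ gives piecewise quadratic functions of the type used in \cite{groff}, and a cascade of copies of \eqref{sys} gives lifting. The problem is to find the smallest $\rho$ for which
\begin{equation}\label{decrease}
V(x)>0,\quad \rho^2V(x)-V(F(x))>0,\quad \forall x\neq0,
\end{equation}
can be proved from quadratic constraints, when no limit is placed on the feature network or on the auxiliary neurons.

\section{Quadratic Constraints}
This section defines the constraints and states what it means for them to prove an inequality.

\subsection{Quadratic constraint: Input set}
The input is restricted to a polyhedral cone $\X=\{x:Gx\geq0\}$ with $G\in\R^{p\times n}$. For the stability problem, $p=0$ and $\X=\R^n$. Static problems with biases and polytopic input sets are put into this form by treating the constant $1$ as an extra non-negative input.

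\begin{definition}
The \emph{atoms} of a network are the entries of $Gx$ and the signals
\begin{equation}
v_i^+=z_i,\qquad v_i^-=z_i-v_i,\qquad i=1,\dots,N .
\end{equation}
\end{definition}

At $\mu(x)$ with $x\in\X$, every atom is non-negative and $v_i^+v_i^-=0$.

\subsection{Quadratic constraint: Pairs of neurons}
\begin{definition}
$\M_2$ is the cone of quadratic forms
\begin{equation}\label{M2}
\Lambda=\sum_{a,b\ \text{atoms}}{\bf T}^\times_{ab}\,ab+\sum_{i=1}^N{\bf T}^0_i\,v_i^+v_i^-,
\end{equation}
with ${\bf T}^\times_{ab}\geq0$ and ${\bf T}^0_i\in\R$.
\end{definition}

When $a$ and $b$ belong to different networks, the products $ab$ include the cross terms of \cite{drummond}. Such products were also used for ramp functions in \cite{groff}. The usual sector, positivity and box constraints lie in $\M_2$. So does the slope restriction between two neurons, which reads $(v_i^+-v_j^+)(v_j^--v_i^-)\geq0$.

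More generally, a \emph{two-neuron constraint} is any quadratic form in $(v_i,z_i,v_j,z_j)$ that is non-negative for all real $v_i,v_j$ when $z_i=\phi(v_i)$ and $z_j=\phi(v_j)$. It will be shown that these add nothing to $\M_2$.

\subsection{Quadratic constraint: Triples of neurons}
The constraints \eqref{M2} bound the product $v_i^-v_j^-$ from below. With the help of a third neuron, it can also be bounded from above.

\begin{lemma}\label{lem:triple}
For any neurons $i,j,k$ and any $2\times2$ matrix ${\bf T}\succeq0$, the ReLU satisfies
\begin{equation}\label{triple}
{\bf T}_{11}(v_k^+-v_i-v_j^+)^2-2{\bf T}_{12}v_i^-v_j^-+{\bf T}_{22}(v_j^-)^2\geq0 .
\end{equation}
\end{lemma}
\begin{pf}
The claim is clear if $v_i^-v_j^-=0$. Otherwise $v_i=-v_i^-$ and $v_j^+=0$, so the first bracket is at least $v_i^->0$. The left-hand side is then at least the value of the form ${\bf T}$ at $(v_i^-,-v_j^-)$.
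\end{pf}

The cone generated by $\M_2$ and the forms in \eqref{triple} is denoted $\M_3$.

\subsection{Quadratic constraint: Certificates}
\begin{definition}\label{def:cert}
For $m\in\{2,3\}$, a quadratic form $q$ in $\mu$ has a \emph{certificate of order $m$} if
\begin{equation}\label{lmi}
q-\Lambda\succ0\quad\text{for some }\Lambda\in\M_m .
\end{equation}
A certificate \emph{on an extension} is defined in the same way, using the variables and multipliers of the extended network.
\end{definition}

Condition \eqref{lmi} is an LMI whose size is polynomial in the numbers of inputs and atoms. It implies that $q(\mu(x))>0$ for all non-zero $x\in\X$.

\begin{definition}\label{def:test}
The system \eqref{sys} \emph{passes the test of order $m$ at rate $\rho>0$} if there is a function \eqref{lyap} for which both forms in \eqref{decrease} have certificates of order $m$, possibly on extensions. The first form is defined on the feature network. The second is defined on the network made up of \eqref{net} and two copies of the feature network, driven by $x$ and by $Ax+Bz$. The infimum of such $\rho$ is denoted $\rho_m$.
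\end{definition}

\section{Converse theorems}
The main results are stated in this section and summarised in Table \ref{tab}. They rest on running the network with vector-valued signals.

A cone $K\subseteq H$ is \emph{self-dual} if $K=\{y:\ip{y}{w}\geq0\ \forall w\in K\}$. Examples are the non-negative orthant and the positive semi-definite cone. Let $\Pi_K$ be the Euclidean projection onto $K$, so that $\phi=\Pi_{\R_+}$.

\begin{definition}
For a self-dual cone $K$ and $x\in H^n$, the \emph{cone evaluation} $\mu_K(x)=(x,z_K(x))$ is the solution of
\begin{equation}\label{conenet}
z_i=\Pi_K\big((Wz+W_0x)_i\big),\qquad i=1,\dots,N .
\end{equation}
With $F_K(x)=Ax+Bz_K(x)$, define
\begin{equation}
\rc=\lim_{\ell\to\infty}\Big(\sup_{H,\,K,\,\|x\|=1}\|F_K^\ell(x)\|\Big)^{1/\ell}.
\end{equation}
\end{definition}

Appendix 1 shows that the solution is unique and that the supremum is finite. Two networks computing the same $F$ may have different maps $F_K$.

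\begin{theorem}\label{thm:two}
For a quadratic form $q$ in $\mu$, the following are equivalent.
\begin{enumerate}
\item[(a)] $q$ has a certificate of order 2.
\item[(b)] $q$ has a certificate of order 2 on some extension, even with all two-neuron constraints added to $\M_2$.
\item[(c)] $q(\mu_K(x))>0$ for every self-dual cone $K$ and every non-zero $x\in H^n$ with $Gx\in K^p$.
\end{enumerate}
\end{theorem}
\begin{pf} See Appendix 2. \end{pf}

The cross terms thus express that all of the neurons project onto the same self-dual cone, but not that this cone is an orthant. The missing information is supplied by \eqref{triple}.

\begin{theorem}\label{thm:three}
A quadratic form $q$ satisfies $q(\mu(x))>0$ for all non-zero $x\in\X$ if and only if it has a certificate of order 3 on some extension. The auxiliary neurons can be taken to be feed-forward.
\end{theorem}
\begin{pf} See Appendix 3. \end{pf}

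These two theorems determine the best rates that can be certified.

\begin{theorem}\label{thm:rate}
Every system \eqref{sys} satisfies
\begin{equation}
\rho_3=\rt\leq\rc=\rho_2 .
\end{equation}
Both infima are approached by the functions
\begin{equation}\label{lifted}
V(x)=\sum_{t=0}^{\ell-1}\rho^{-2t}\|F^t(x)\|^2,
\end{equation}
with no auxiliary neurons being needed for order 2. In particular, \eqref{sys} is globally exponentially stable if and only if it passes the test of order 3 at some rate $\rho<1$.
\end{theorem}
\begin{pf} See Appendix 4. \end{pf}

With two-neuron constraints, no feature network can therefore improve on the limit reached by lifting. Section \ref{sec:ex} shows that this limit can exceed $\rt$ by any amount. The final result removes the gap by changing the network and keeping the constraints.

\begin{theorem}\label{thm:synth}
Let $F:\R^n\to\R^n$ be conewise linear and let $\rho>\rt$. There exists a feed-forward network that computes $F$ exactly on $\R^n$ and for which \eqref{sys} passes the test of order 2 at rate $\rho$.
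\end{theorem}
\begin{pf} See Appendix 5. \end{pf}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Constraints & Network computing $F$ & Infimal rate\\ \hline
Two neurons & Given & $\rc$\\
Two neurons and \eqref{triple} & Given & $\rt$\\
Two neurons & Re-synthesized & $\rt$\\ \hline
\end{tabular}
\caption{Decay rates that can be certified when the feature network and the auxiliary neurons are unrestricted.}
\label{tab}
\end{table}

\begin{remark}
Theorems \ref{thm:two} and \ref{thm:three} apply to any strict quadratic inequality. This includes output bounds over a polytope, dissipation inequalities and the bounds on the error between two networks considered in \cite{drummond}.
\end{remark}

\section{Examples}\label{sec:ex}
Two examples are now given for which $\rt<1<\rho_2$. Both are solved analytically. In each, the state has dimension five, indices are taken modulo five, $\kappa>0$ is a gain and $\theta=(\sqrt5-1)/2$.

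The first is a ring of five neurons, in which each neuron is excited by itself and its neighbours and is inhibited by the other two:
\begin{equation}\label{ring}
F_i(x)=\kappa\,\phi(x_{i-1}+x_i+x_{i+1}-x_{i-2}-x_{i+2}).
\end{equation}

\begin{proposition}\label{prop:five}
The network \eqref{ring} has $\rt=2\kappa$ and $\rho_2=\sqrt5\,\kappa$.
\end{proposition}
\begin{pf} See Appendix 6. \end{pf}

For $1/\sqrt5\leq\kappa<1/2$, this network is globally exponentially stable, yet no horizon, feature network or choice of two-neuron multipliers certifies a rate below one. The example is built from the Horn form \cite{hall} and from the vectors used by Lov\'asz for the pentagon \cite{lovasz}.

The second example shows that the gap is unbounded. It is the feed-forward network with 25 neurons
\begin{subequations}\label{zero}
\begin{align}
a_i&=\phi(x_i),\\
y_i&=\phi(a_i-a_{i-2}-a_{i+2}),\\
w_i&=\phi(y_{i-1}-y_{i-2}),\quad \tilde w_i=\phi(y_{i+1}-y_{i+2}),\\
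F_i(x)&=\kappa\big(w_i-\phi(w_i-\tilde w_i)\big).
\end{align}
\end{subequations}

\begin{proposition}\label{prop:zero}
The network \eqref{zero} satisfies $F(x)=0$ for all $x\in\R^5$, but $\rho_2\geq\theta\kappa$.
\end{proposition}
\begin{pf} See Appendix 6. \end{pf}

With $\kappa=2$, every trajectory reaches the origin in one step, and still no test of order 2 proves stability.

\section*{Conclusions}
The converse problem for LMI stability tests of bias-free ReLU networks was settled. Tests built from two-neuron constraints were shown to measure stability over all self-dual cones, which is strictly stronger than stability. Exactness was recovered in two ways: by adding a three-neuron cross term together with auxiliary neurons, or by re-synthesizing the network. Open problems include finding small auxiliary networks when they exist, and deciding whether Theorem \ref{thm:synth} still holds when the plant is fixed and only the controller may be re-synthesized.

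\section*{Appendices}

\subsection*{Appendix 1: Self-dual cones and models}

Let $K$ be self-dual and write $\Pi=\Pi_K$. This map is non-expansive and positively homogeneous. Moreau's theorem \cite{moreau} states that
\begin{equation}\label{moreau}
a=\Pi(v)\iff a\in K,\ a-v\in K,\ \ip{a}{a-v}=0,
\end{equation}
and in that case $a-v=\Pi(-v)$. The notation $a\leq_Kb$ means $b-a\in K$. Since inner products within $K$ are non-negative, $0\leq_Ka\leq_Ka'$ and $0\leq_Kb\leq_Kb'$ imply
\begin{equation}\label{order}
0\leq\ip{a}{b}\leq\ip{a'}{b'},\qquad \|a\|\leq\|a'\| .
\end{equation}

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item[(a)] A subset of $H$ whose inner products are all non-negative lies in a self-dual cone \cite{barker}.
\item[(b)] Equation \eqref{conenet} has a unique solution. It is positively homogeneous and Lipschitz in $x$, with a constant independent of $H$ and $K$.
\item[(c)] If $a,b\in K$, then $\|\Pi(a-b)-a\|^2\leq\ip{a}{b}$.
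\end{enumerate}
\end{lemma}
\begin{pf}
(a) By Zorn's lemma, the subset lies in a maximal set $K$ with non-negative inner products. This set is contained in its dual cone. Any element of the dual cone could be added to $K$, so by maximality the two coincide.

(b) Let $M=D(I-W)$. By \eqref{moreau}, equation \eqref{conenet} says that $z_i$ and $(Mz-DW_0x)_i$ are orthogonal elements of $K$ for each $i$. For any $\tau>0$, this is equivalent to
\[
z=\Pi\big((I-\tau M)z+\tau DW_0x\big).
\]
By \eqref{wp}, $\|I-\tau M\|<1$ for small $\tau$. The contraction principle gives a unique solution, with Lipschitz constant at most $\tau\|DW_0\|/(1-\|I-\tau M\|)$. Homogeneity follows from uniqueness.

(c) Put $a'=\Pi(a-b)$ and $b'=\Pi(b-a)$. Then $a-a'=b-b'$ and $\ip{a'}{b'}=0$, so
\[
\|a-a'\|^2=\ip{a}{b}-\ip{a}{b'}-\ip{a'}{b}\leq\ip{a}{b}.
\]
\end{pf}

A \emph{model of order $m$} of a network is a tuple $\mu\in H^{n+N}$ with $\Lambda(\mu)\geq0$ for all $\Lambda\in\M_m$, in the sense of \eqref{eval}. In a model, each signal takes a value in $H$, which is denoted by the same symbol.

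\begin{lemma}\label{lem:model}
\begin{enumerate}
\item[(a)] A form $q$ has a certificate of order $m$ if and only if $q(\mu)>0$ for every non-zero model of order $m$.
\item[(b)] The models of order 2 are exactly the cone evaluations $\mu_K(x)$ with $Gx\in K^p$. In particular, a model of either order with $x=0$ is zero.
\end{enumerate}
\end{lemma}
\begin{pf}
(a) If $q-\Lambda\succ0$, then $q(\mu)>\Lambda(\mu)\geq0$ in every non-zero model. Suppose instead that there is no certificate, and identify forms with their matrices. The convex set $Q-\M_m$ then misses the open cone of positive definite matrices. Separating the two gives $X\succeq0$, $X\neq0$, with ${\rm tr}\,X(Q-\Lambda)\leq0$ for all $\Lambda\in\M_m$. Taking $\Lambda=0$ gives ${\rm tr}\,XQ\leq0$, and scaling $\Lambda$ gives ${\rm tr}\,X\Lambda\geq0$. A tuple with Gram matrix $X$ is a non-zero model with $q(\mu)\leq0$.

(b) By \eqref{M2}, a tuple is a model of order 2 exactly when its atoms have non-negative inner products and $\ip{v_i^+}{v_i^-}=0$ for all $i$. Cone evaluations with $Gx\in K^p$ have these properties by \eqref{moreau}. Conversely, the atoms of a model lie in a self-dual cone $K$ by Lemma \ref{lem:cone}(a). Then \eqref{moreau} gives $z_i=\Pi_K(v_i)$, and uniqueness gives $\mu=\mu_K(x)$.
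\end{pf}

\subsection*{Appendix 2: Proof of Theorem \ref{thm:two}}

Lemma \ref{lem:model} shows that (a) and (c) are equivalent, and (a) implies (b) by taking no auxiliary neurons. It remains to show that (b) implies (c).

First, every two-neuron constraint holds in every cone evaluation. The Gram matrix of $(v_i^+,v_i^-,v_j^+,v_j^-)$ is positive semi-definite with non-negative entries. By the theorem of Maxfield and Minc \cite{maxfield}, any such matrix of size at most four is a finite sum of matrices $uu^T$ with $u\geq0$. Its $(1,2)$ and $(3,4)$ entries vanish, so each $u$ has $u_1u_2=u_3u_4=0$. Each $u$ therefore lists the atoms of two scalar ReLUs, with arguments $u_1-u_2$ and $u_3-u_4$. The value of the constraint is the sum of its values at these scalar points, and so is non-negative.

Now let $q-\Lambda\succ0$ on an extension, as in (b), and take $K$ and $x$ as in (c). By Lemma \ref{lem:cone}(b), the extended network has a cone evaluation on the same cone $K$, and its first $n+N$ entries are $\mu_K(x)$. This tuple is non-zero and $\Lambda$ is non-negative on it. As $q$ does not involve the auxiliary neurons, $q(\mu_K(x))>0$.

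\subsection*{Appendix 3: Proof of Theorem \ref{thm:three}}

A certificate implies the inequality by Lemma \ref{lem:triple}. The converse is proved first for linear inequalities and then for quadratic ones. All models in this appendix have order 3.

\subsubsection*{Linear inequalities}
A signal is called \emph{settled} if, in every model, its value is a non-negative combination of the values of the atoms. A settled signal remains settled in any extension, because a model of the extension restricts to a model of the original network. Any two settled signals have a non-negative inner product. In particular, if $g$ and $-g$ are both settled, then $g=0$ in every model.

\begin{lemma}\label{lem:split}
Suppose that $g+v_j^+$ and $g+v_j^-$ are settled. After appending two neurons $i$ and $k$ with $v_i=g$ and $v_k=g+v_j^+$, the signal $g$ is settled.
\end{lemma}
\begin{pf}
Fix a model of the extension. Since $v_k$ is settled,
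\[
0\leq\ip{v_k^-}{v_k}=-\|v_k^-\|^2 .
\]
Hence $v_k^+=v_k=v_i+v_j^+$, and the first bracket in \eqref{triple} is the zero vector. The choice ${\bf T}_{11}=1/\varepsilon$, ${\bf T}_{12}=1$, ${\bf T}_{22}=\varepsilon$ gives $2\ip{v_i^-}{v_j^-}\leq\varepsilon\|v_j^-\|^2$ for every $\varepsilon>0$. Thus $\ip{v_i^-}{v_j^-}=0$. Since $v_i+v_j^-$ is settled,
\[
0\leq\ip{v_i^-}{v_i+v_j^-}=-\|v_i^-\|^2 .
\]
Therefore $g$ has the same value as the atom $v_i^+$.
\end{pf}

A \emph{branching proof} of $g\geq0$, in the sense of branch and bound \cite{bunel}, is a finite binary tree with two properties. First, the two edges leaving each internal node are labelled by the atoms $v_j^+$ and $v_j^-$ of some neuron. Second, for each leaf, $g\geq0$ on the polyhedral cone of those $\mu\in\R^{n+N}$ at which all atoms are non-negative and the atoms on the path to that leaf vanish.

\begin{lemma}\label{lem:linear}
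If $g(\mu(x))\geq0$ for all $x\in\X$, then $g\geq0$ has a branching proof. If it has one with $L$ leaves, then the signal $g$ is settled after appending one layer of $2(L-1)$ neurons.
\end{lemma}
\begin{pf}
Consider the tree that branches on every neuron. Each point of a leaf cone satisfies $z=\phi(v)$ and $Gx\geq0$, and so equals $\mu(x)$ for some $x\in\X$. This tree is thus a branching proof.

Now take any branching proof, and let $s_\omega$ be the sum of the atoms on the path to a node $\omega$. By Farkas' lemma, at each leaf $g$ equals a non-negative combination of all atoms minus a non-negative combination of the atoms on the path. Choose $\lambda>0$ larger than all of the latter coefficients, over all leaves, and put $g_\omega=g/\lambda+s_\omega$. At a leaf, $g_\omega$ is a non-negative combination of atoms and so is settled. The children of an internal node $\omega$ carry the signals $g_\omega+v_j^+$ and $g_\omega+v_j^-$. Applying Lemma \ref{lem:split} at each of the $L-1$ internal nodes, from the leaves upwards, settles $g/\lambda$. All of the appended neurons read only signals of the original network.
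\end{pf}

\subsubsection*{Hat functions}
Given finitely many conewise linear functions, the boundary of $[-1,1]^n$ can be triangulated so that each function is linear on the cone over each simplex. Subdivision makes the simplices as small as desired. Let $r_j$ be the vertices, and call $r_i$ and $r_j$ \emph{adjacent} if they lie in a common simplex, which includes $i=j$.

Let $h_j\geq0$ be the function that is linear on each of these cones, equals one at $r_j$ and vanishes at the other vertices. Each of the given functions $f$ then satisfies $f(x)=\sum_jh_j(x)f(r_j)$. For non-adjacent vertices $h_ih_j=0$, and so
\begin{equation}\label{hat}
\phi(h_i-h_j)=h_i .
\end{equation}
If a scalar function $f$ and $\phi(f)$ are both among the given functions, then linearity along each edge gives
\begin{equation}\label{sign}
f(r_i)f(r_j)\geq0\quad\text{for adjacent }r_i,r_j .
\end{equation}

\subsubsection*{Quadratic inequalities}
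Suppose that $q(\mu(x))>0$ on $\X\setminus\{0\}$. Take a triangulation for the entries of $\mu(x)$, $Gx$ and $\phi(Gx)$, and let $J$ index the vertices in $\X$. If $h_j(x)>0$ and an entry of $Gr_j$ is negative, then the same entry of $Gx$ is negative by \eqref{sign}. Hence
\begin{equation}\label{interp}
\mu(x)=\textstyle\sum_{j\in J}h_j(x)\,\mu(r_j),\qquad \forall x\in\X .
\end{equation}
The intersection of $\X$ with the boundary of the cube is compact. By uniform continuity, the simplices can therefore be made so small that
\[
c_{ij}=\mu(r_i)^TQ\,\mu(r_j)>0
\]
whenever $i,j\in J$ and $r_i,r_j$ are adjacent.

Append a feed-forward network that computes the $h_j$ as signals, and a neuron with argument $h_i-h_j$ for each non-adjacent pair. The relations $h_j\geq0$, \eqref{hat} and \eqref{interp} now amount to finitely many linear inequalities between signals, all valid on $\X$. By Lemma \ref{lem:linear}, a further layer settles them all.

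Consider a non-zero model of the resulting network. It satisfies \eqref{hat} and \eqref{interp} as vector identities, and $\ip{h_i}{h_j}\geq0$ for all $i,j$. For a non-adjacent pair, \eqref{hat} shows that $h_i$ and $h_j$ are the values of the two atoms of one neuron, so $\ip{h_i}{h_j}=0$. Substituting \eqref{interp} gives
\[
q(\mu)=\sum_{i,j\in J}c_{ij}\ip{h_i}{h_j}\geq\sum_{j\in J}c_{jj}\|h_j\|^2 .
\]
If the last sum were zero, \eqref{interp} would give $x=0$, and the model would be zero by Lemma \ref{lem:model}(b). So $q(\mu)>0$, and Lemma \ref{lem:model}(a) provides the certificate.

\subsection*{Appendix 4: Proof of Theorem \ref{thm:rate}}

The choice $K=\R_+$ shows that $\rt\leq\rc$.

Suppose that the test of order 2 is passed at rate $\rho$. Let $V_K(x)$ be the value of \eqref{lyap} on the cone evaluation of the feature network. Evaluating the two certificates on $K$, and using Lemma \ref{lem:cone}(b) for the upper bound, gives
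\[
c\|x\|^2\leq V_K(x)\leq c'\|x\|^2,\quad V_K(F_K(x))\leq\rho^2V_K(x),
\]
with $c,c'>0$ independent of $K$. Hence $\|F_K^\ell(x)\|\leq\sqrt{c'/c}\,\rho^\ell\|x\|$, which gives $\rc\leq\rho_2$. By Appendix 2, this remains true if all two-neuron constraints are allowed. The same argument with real signals gives $\rt\leq\rho_3$.

Conversely, let $\rho>\rc$ and choose $\ell$ such that $\|F_K^\ell(x)\|<\rho^\ell\|x\|$ for all $K$ and all $x\neq0$. Take $V$ from \eqref{lifted}, with a cascade of copies of \eqref{sys} as the feature network. For $x\neq0$, $V_K(x)\geq\|x\|^2>0$ and
\[
\rho^2V_K(x)-V_K(F_K(x))=\rho^2\|x\|^2-\rho^{2-2\ell}\|F_K^\ell(x)\|^2
\]
is positive. Theorem \ref{thm:two} gives both certificates without an extension, so $\rho_2\leq\rc$. For $\rho>\rt$, the same calculation holds with $K=\R_+$, and Theorem \ref{thm:three} gives $\rho_3\leq\rt$.

\subsection*{Appendix 5: Proof of Theorem \ref{thm:synth}}

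The network is built by adding layers that are inactive on real inputs. On any other self-dual cone, these layers make the hat functions of non-adjacent vertices almost orthogonal.

\subsubsection*{Lyapunov function}
Fix $\rho_0\in(\rt,\rho)$ and choose $\ell$ such that $\|F^\ell(x)\|_1\leq\rho_0^\ell\|x\|_1$ on $\R^n$. The function
\[
\psi(x)=\sum_{t=0}^{\ell-1}\rho_0^{-t}\|F^t(x)\|_1
\]
satisfies $0\leq\psi(F(x))\leq\rho_0\psi(x)$. Realise $\psi$ by a feed-forward network, writing each absolute value as $\phi(s)+\phi(-s)$. The output is then a non-negative combination of neurons, in which each $\phi(\pm x_i)$ has coefficient one. Its cone evaluation therefore satisfies
\begin{equation}\label{psi}
\psi_K(x)\in K,\qquad \|\psi_K(x)\|\geq\|x\| .
\end{equation}

\subsubsection*{Synthesis}
Take hat functions $h_j$ as in Appendix 3 for the following functions: $F$, $\psi$, and both $s\circ F$ and $\phi(s\circ F)$ for the argument $s$ of each neuron in the network for $\psi$. Realise the $h_j$ by a feed-forward network. Consider the inequalities in an unknown vector $\eta$,
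\begin{subequations}\label{cons}
\begin{align}
-\eta_j&\leq0,\label{c1}\\
\eta_i&\leq\phi(h_i(x)-h_j(x)),\label{c2}\\
\textstyle\sum_j\psi(r_j)\eta_j&\leq\psi(x),\label{c3}
\end{align}
\end{subequations}
where \eqref{c2} is imposed for each ordered non-adjacent pair. Write them as $\Gamma\eta\leq b(x)$, with $\Gamma$ a constant matrix. For an integer $L\geq1$, define the feed-forward network
\begin{subequations}\label{new}
\begin{align}
\eta^0&=h(x),\\
\eta^{l+1}&=\eta^l-\|\Gamma\|^{-2}\,\Gamma^T\phi(\Gamma\eta^l-b(x)),\label{gd}\\
\hat F(x)&=\textstyle\sum_j\eta^L_j\,F(r_j).
\end{align}
\end{subequations}
For real $x$, the vector $h(x)$ satisfies \eqref{cons}. Hence $\eta^L=h(x)$ and $\hat F(x)=F(x)$, whatever the value of $L$.

\subsubsection*{Cone evaluation of the added layers}
Let $K$ be self-dual and $\|x\|=1$. The symbol $o(1)$ denotes a quantity whose norm tends to zero as $L\to\infty$, uniformly in $H$, $K$ and $x$. By Lemma \ref{lem:cone}(b), $\eta^0$ and $b$ are bounded uniformly in the same sense. Every entry of $b$ lies in $K$.

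The function $E(\eta)=\frac12\|\Pi(\Gamma\eta-b)\|^2$ is half the squared distance from $\Gamma\eta-b$ to a product of copies of $-K$. It is convex, its gradient $\Gamma^T\Pi(\Gamma\eta-b)$ is $\|\Gamma\|^2$-Lipschitz, and $E(0)=0$. The cone evaluation of \eqref{gd} is gradient descent on $E$. For a convex function with a $\beta$-Lipschitz gradient and a minimiser $\eta^*$, $L$ gradient steps of size $1/\beta$ reach a value within $\beta\|\eta^0-\eta^*\|^2/(2L)$ of the minimum \cite[Thm.~3.1]{beck}. Taking $\eta^*=0$ gives
\[
\Pi(\Gamma\eta^L-b)=o(1).
\]

Put $\eta_j=\Pi(\eta_j^L)\in K$. The rows \eqref{c1} give $\eta_j-\eta_j^L=\Pi(-\eta_j^L)=o(1)$. Since $w\leq_K\Pi(w)$ for every $w$, it follows that $\Gamma\eta\leq_Kb+o(1)$ in each entry. The right-hand sides of \eqref{c2} for $(i,j)$ and for $(j,i)$ are orthogonal by \eqref{moreau}. Applying \eqref{order} to \eqref{c2} and \eqref{c3} therefore gives
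\begin{align}
&\ip{\eta_i}{\eta_j}=o(1)\quad\text{for non-adjacent }r_i,r_j,\label{orth}\\
&\big\|\textstyle\sum_j\psi(r_j)\eta_j\big\|\leq\|\psi_K(x)\|+o(1).\label{budget}
\end{align}

\subsubsection*{Decrease}
Let $y=\hat F_K(x)$. It is claimed that every signal $s$ of the network for $\psi$ has the cone evaluation
\begin{equation}\label{claim}
s_K(y)=\textstyle\sum_js(F(r_j))\,\eta_j+o(1).
\end{equation}
This holds for the inputs by \eqref{new}, and it is preserved by linear combinations. Suppose that it holds for the argument $s$ of a neuron, and put
\[
u_\pm=\textstyle\sum_j\phi\big(\pm s(F(r_j))\big)\eta_j\in K,
\]
so that $s_K(y)=u_+-u_-+o(1)$. By \eqref{sign}, only non-adjacent pairs contribute to $\ip{u_+}{u_-}$, which is thus $o(1)$ by \eqref{orth}. Lemma \ref{lem:cone}(c) and the non-expansiveness of $\Pi$ give $\Pi(s_K(y))=u_++o(1)$. This is \eqref{claim} for the output of the neuron. The network for $\psi$ does not depend on $L$, so the claim follows by induction over its neurons.

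Using \eqref{claim} with $s=\psi$, followed by \eqref{order} and \eqref{budget},
\begin{align*}
\|\psi_K(y)\|&\leq\rho_0\big\|\textstyle\sum_j\psi(r_j)\eta_j\big\|+o(1)\\
&\leq\rho_0\|\psi_K(x)\|+o(1).
\end{align*}
By \eqref{psi}, $\|\psi_K(x)\|\geq1$. Hence, for large enough $L$,
\[
\|\psi_K(\hat F_K(x))\|<\rho\|\psi_K(x)\|
\]
for every $K$ and, by homogeneity, every $x\neq0$. By Theorem \ref{thm:two}, the network \eqref{new} passes the test of order 2 at rate $\rho$ with $V=\psi^2$.

\subsection*{Appendix 6: Proofs of Propositions \ref{prop:five} and \ref{prop:zero}}

Both proofs use the five vectors in $\R^3$
\[
\xi_i=\Big(\sqrt{\cos\tfrac{\pi}{5}},\ \cos\tfrac{2\pi i}{5},\ \sin\tfrac{2\pi i}{5}\Big).
\]
They satisfy $\ip{\xi_i}{\xi_{i\pm1}}>0$ and $\ip{\xi_i}{\xi_{i\pm2}}=0$, and so lie in a self-dual cone $K_5$. Note that $\theta^2=1-\theta$ and $\sqrt5=1+2\theta$.

\subsubsection*{Proposition \ref{prop:five}}
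By homogeneity, take $\kappa=1$. Let $(S_kx)_i=x_{i-k}+x_{i+k}$ and $C=I+S_1-S_2$, so that $F(x)=\phi(Cx)$. On the Fourier modes of frequency $0$, $\pm1$ and $\pm2$, the eigenvalues of $S_1$ are $2,\theta,-1-\theta$ and those of $S_2$ are $2,-1-\theta,\theta$. It follows that $C\succeq-2\theta I$ and that
\begin{equation}\label{Z}
Z=\sqrt5\,I-C-\theta S_2\succeq0,
\end{equation}
with $Z$ vanishing on the modes $0$ and $\pm1$.

For the upper bounds, suppose that $\lambda\geq2$ and that $\ip{s}{Cs}\leq\lambda\|s\|^2$ whenever all entries of $s$ lie in $K$. For unit tuples $x,y$ with entries in $K$, put $s=x+y$ and $d=x-y$. Then
\[
4\ip{y}{Cx}=\ip{s}{Cs}-\ip{d}{Cd}\leq\lambda(\|s\|^2+\|d\|^2)=4\lambda .
\]
Since $\|F_K(x)\|^2=\ip{F_K(x)}{Cx}$ by \eqref{moreau}, this gives $\|F_K(x)\|\leq\lambda\|x\|$ whenever the entries of $x$ lie in $K$. Every trajectory has this property after one step.

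For any $K$, \eqref{Z} and $\ip{s}{S_2s}\geq0$ allow $\lambda=\sqrt5$. For $K=\R_+$, the value $\lambda=2$ is allowed, because $2I-C$ is the Horn form \cite{hall}:
\begin{align*}
s^T(2I-C)s={}&(s_1-s_2+s_3+s_4-s_5)^2\\
&+4s_2s_4+4s_3(s_5-s_4),
\end{align*}
and a cyclic shift of the indices ensures $s_5\geq s_4$.

For the lower bounds, $x=(1,1,0,0,0)$ satisfies $F(x)=2x$. The coordinates of $\xi$ lie in the modes $0$ and $\pm1$, so $Z\xi=0$, that is
\[
(C\xi)_i=\sqrt5\,\xi_i-\theta(\xi_{i-2}+\xi_{i+2}).
\]
By \eqref{moreau}, $F_{K_5}(\xi)=\sqrt5\,\xi$. Hence $\rt=2$ and $\rc=\sqrt5$, and Theorem \ref{thm:rate} gives $\rho_2=\sqrt5$.

\subsubsection*{Proposition \ref{prop:zero}}
For real inputs, $w_i>0$ implies $y_{i-1}>0$ and hence $a_{i-1}>a_{i+1}$. Likewise, $\tilde w_i>0$ implies $a_{i+1}>a_{i-1}$. These cannot both hold, so $F_i(x)=\kappa\min\{w_i,\tilde w_i\}=0$.

On the cone $K_5$ with input $\xi$, \eqref{moreau} gives $a=y=\xi$. Each side of a regular pentagon is $\theta$ times the parallel diagonal, so
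\[
\xi_{i\mp1}-\xi_{i\mp2}=\theta(\xi_i-\xi_{i\pm2}).
\]
By \eqref{moreau} again, $w_i=\tilde w_i=\theta\xi_i$. Thus $F_{K_5}(\xi)=\theta\kappa\,\xi$ and $\rho_2=\rc\geq\theta\kappa$.

\subsection*{Appendix 7: Some remarks about the theorems}

\paragraph{Scope of the negative result}
The bound $\rho\geq\rc$ also applies to feature networks with biases and to non-strict LMIs, provided that $V(x)\geq c\|x\|^2$ is certified for some $c>0$. To see this, assign the zero vector to the constant input in Appendix 4. The bound does not apply to methods that enumerate the linear regions, or to multipliers that involve many neurons at once, such as the complete class of \cite{noori2}. In static problems, Theorem \ref{thm:two} does not cover interval bounds computed separately for the auxiliary neurons.

\paragraph{Computational cost}
For linear inequalities, Lemma \ref{lem:linear} uses two neurons and one $2\times2$ multiplier per branching. The size of the extension is thus proportional to that of the branching proof, which may be exponential in $N$. No size bound is claimed for the triangulations in Appendices 3 and 5.

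\paragraph{Conditioning}
The limit $\varepsilon\to0$ in Lemma \ref{lem:split} may lead to large multipliers. It can be avoided by using the four-neuron constraint
\[
(v_i^-)^2\leq(v_k^+-v_i-v_j^+)^2+(v_l^+-v_i-v_j^-)^2,
\]
which holds because one of $v_j^+$ and $v_j^-$ vanishes. With one more neuron $v_l=g+v_j^-$, both brackets are zero in the setting of Lemma \ref{lem:split}, and $v_i^-=0$ follows directly.

\end{document}
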